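# A Short Proof of the Emergence of Distortions in Guided Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifier-free guidance (CFG) steers a diffusion model toward a class, at the price of shifting the class mean and shrinking its variance. For mixtures of $M$ random Gaussians in dimension $d$, Ventura, Achilli, Ambrogioni and Lucibello found by a heuristic mean-field analysis that these distortions vanish when $M$ is sub-exponential in $d$ and persist when it is exponential. We give a short rigorous proof. The guidance force is minus the gradient of a convex function, so it never amplifies an error. It therefore suffices to evaluate the force along an explicit Gaussian trajectory that is independent of the competing classes, where a law of large numbers applies. One argument covers both regimes and all positive guidance levels, and it gives the limiting distortions in closed form.

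## 1 Introduction

Diffusion models generate data by running a noising process backward in time [2, 3]. To obtain samples from a chosen class, one usually applies classifier-free guidance (CFG) [4], which adds to the conditional score a multiple of its difference from the unconditional one. The guided process no longer samples the conditional distribution: its outputs tend to overshoot the class mean and to vary too little.

For two well-separated classes, these distortions disappear as the dimension grows [5]. Ventura et al. [1] found that the number of classes is decisive, since distortions survive precisely when it is exponential in the dimension. They describe their derivation as heuristic and leave an asymptotically exact theory to future work. Here we prove their dichotomy, and the exactness of their mean-field trajectory, by an argument shorter than the heuristic itself.

### 1.1 Related Works

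**Guidance in fixed dimension.** Guided sampling has been analyzed for one-dimensional examples [6, 7] and for Gaussian mixtures with a common covariance [8], where guidance lowers the entropy of the deterministic sampler. Peng and Ma [9] explain the local contraction of guided flows by writing the Jacobian of the guidance force in terms of posterior covariances. The convexity used below is this same property.

**Statistical physics in high dimension.** The Random Energy Model (REM) [10] describes the collapse of unguided diffusion onto one of exponentially many data points [11, 12]. Building on [5], the authors of [1] extend this description to guided dynamics. The model, the statements we prove and the picture of a guided phase followed by a conditional one are due to them. Theirs is the only earlier derivation of the dichotomy that we know of.

**Probabilistic tools.** Our change of variables is the usual one from stochastic localization [13]. Driving a system and its mean-field limit by the same noise is a classical device [14], as is the stability estimate for monotone drifts [15]. The truncation in Step 3 is the one Chatterjee and Diaconis [16] use for importance sampling. We prove what we need of each.

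Appendix A compares our argument and formulas with those of [1].

### 1.2 Our contributions

(i) We prove the dichotomy (Results 1 and 2 of [1]) for the actual CFG process. The proof needs no REM free energy, Legendre transform or condensation threshold. Its key step uses convexity to remove the dependence between the trajectory and the competing classes.

(ii) We identify the limits of both distortion estimators for every growth rate of the number of classes, including super-exponential ones. The statement on continuous classes (Result 3 of [1]) follows from the same Gaussian computation.

## 2 Diffusion Models and Classifier-free Guidance

Let $p_t$ and $p_t(\cdot|c)$ be the unconditional and conditional data distributions convolved with $\mathcal N(0,tI_d)$. At guidance level $w>0$, CFG draws $x_T\sim\mathcal N(0,TI_d)$ and integrates

$$
dx_t=-\big[(1+w)\nabla\log p_t(x_t|c)-w\nabla\log p_t(x_t)\big]dt+dW_t \tag{1}
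$$

backward from $t=T$ to $t=0$. As in [1], the scores are exact and $T\to\infty$.

We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Limits of random variables are in probability.

## 3 Distortions of the Guided Distribution

Section 3.1 treats Gaussian mixtures in high dimension and contains the whole proof of the dichotomy. Section 3.2 treats continuous classes.

### 3.1 Gaussian Mixtures, High Dimensions

Fix $\sigma^2>0$ and consider

$$
p_0=\frac1M\sum_{\mu=1}^M\mathcal N(c^\mu,\sigma^2I_d),\qquad c^\mu\overset{\text{iid}}{\sim}\mathcal N(0,I_d),\qquad \frac{\log M}{d}\to\beta\in[0,\infty]. \tag{2}
$$

We condition on the class $c=c^1$, so that $p_0(\cdot|c)=\mathcal N(c,\sigma^2I_d)$. The centroids $\mathcal C=(c^\mu)_\mu$ are independent of the sampling noise. Let

$$
\mu_w=\mathbb E[x_0\mid\mathcal C],\qquad \sigma_w^2=\frac1d\,\mathbb E\big[|x_0-\mu_w|^2\mid\mathcal C\big].
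$$

The distortion estimators of [1] are the limits of

$$
\delta_\mu=\frac{c\cdot(\mu_w-c)}{d},\qquad \delta_{\sigma^2}=\frac{\sigma_w^2-\sigma^2}{\sigma^2}.
$$

Below, $K$ denotes constants that depend only on $w$ and $\sigma^2$.

We work in the variables

$$
\tau=\frac1{\sigma^2+t},\qquad y_\tau=\tau x_t,\qquad r=\frac1{1+\tau}.
$$

The new time $\tau$ increases from $\tau_0=1/(\sigma^2+T)$ to $1/\sigma^2$. The conditional score is $\tau(c-x)$. The unconditional score is $\tau(m_\tau(\tau x)-x)$, where

$$
m_\tau(y)=\nabla_y\log\sum_{\mu=1}^M e^{\,y\cdot c^\mu-\tau|c^\mu|^2/2} \tag{3}
$$

is the posterior mean of the centroid. Since $d\tau=-\tau^2dt$, Eq. (1) becomes

$$
dy_\tau=\big[(1+w)c-w\,m_\tau(y_\tau)\big]d\tau+dB_\tau. \tag{4}
$$

Here $B$ is a standard Brownian motion independent of $\mathcal C$, which we extend to $[0,1/\sigma^2]$. Given $\mathcal C$, the drift is bounded and Lipschitz, so (4) has a unique strong solution.

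#### 3.1.1 Coupling with a Gaussian Trajectory

Set

$$
J(r)=\int_r^1a^{2w}\,da=\frac{1-r^{2w+1}}{2w+1},
$$

and define $r_s\in[0,1]$ by

$$
\beta=\tfrac12\log(1/r_s)+wJ(r_s). \tag{5}
$$

The right side decreases strictly from $\infty$ to $0$, so $r_s$ exists and is unique. Put $\tau_s=1/r_s-1\in[0,\infty]$. We compare $y$ with the process driven by the same $B$ and defined by $z_0=0$ and

$$
dz_\tau=\big[(1+w)c-w\,\bar m_\tau\big]d\tau+dB_\tau,\qquad
\bar m_\tau=\begin{cases} rz_\tau & \tau<\tau_s\quad\text{(guided phase)},\\ c&\tau\ge\tau_s\quad\text{(conditional phase)}.\end{cases} \tag{6}
$$

This process is a function of $c$ and $B$ alone, so it is independent of $c^2,\dots,c^M$.

**Step 1: The law of $z$.** In the guided phase,

$$
d\big[(1+\tau)^wz_\tau\big]=(1+\tau)^w\big[(1+w)c\,d\tau+dB_\tau\big].
$$

Given $c$, the vector $z_\tau$ is therefore Gaussian with mean $(\tau+1-r^w)c$ and covariance $(J(r)/r)I_d$. In the conditional phase, $dz_\tau=c\,d\tau+dB_\tau$. With $\rho=\max(r,r_s)$, both cases read

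$$
z_\tau=(\tau+1-\rho^w)\,c+\sqrt v\,\xi,\qquad v=\tau-\frac{1-\rho-J(\rho)}{\rho}, \tag{7}
$$

where $\xi\sim\mathcal N(0,I_d)$ is independent of $\mathcal C$. Since $v\le\tau$ and $0\le1-\rho^w\le w\tau$, we have

$$
\|z_\tau\|_4\le K\sqrt{d\tau}. \tag{8}
$$

Write $u=rz_\tau$, so that $u-c=-r\rho^wc+r\sqrt v\,\xi$. The law of large numbers over the coordinates gives

$$
\frac{|u-c|^2}{rd}\to G:=r(\rho^{2w}+v)=1-2w\frac r\rho J(\rho),\qquad \frac{|u|^2}{d}\to rG+1-2r\rho^w. \tag{9}
$$

**Step 2: Guidance does not amplify errors.** Let

$$
e_\tau=m_\tau(z_\tau)-\bar m_\tau .
$$

By (3), $m_\tau$ is the gradient of a convex function, so $(y-z)\cdot(m_\tau(y)-m_\tau(z))\ge0$ for all $y,z$. The noise cancels in $\Delta_\tau=y_\tau-z_\tau$, and for $\tau\neq\tau_s$,

$$
\frac12\frac{d}{d\tau}|\Delta_\tau|^2=-w\,\Delta_\tau\cdot\big(m_\tau(y_\tau)-m_\tau(z_\tau)\big)-w\,\Delta_\tau\cdot e_\tau\le w\,|\Delta_\tau|\,|e_\tau|.
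$$

Thus $(|\Delta_\tau|^2+\eta)^{1/2}$ has derivative at most $w|e_\tau|$ for every $\eta>0$. Integrating and letting $\eta\to0$, we get

$$
\sup_{\tau_0\le\tau\le1/\sigma^2}|y_\tau-z_\tau|\le|y_{\tau_0}-z_{\tau_0}|+w\int_0^{1/\sigma^2}|e_\tau|\,d\tau. \tag{10}
$$

The integral involves the posterior mean only at $z_\tau$. We never have to evaluate it at $y_\tau$, which depends on all the centroids.

**Step 3: The error at a fixed time.** We show that $|e_\tau|/\sqrt d\to0$ for each $\tau\in(0,1/\sigma^2]$ other than $\tau_s$. Let $\mathbb E'$ denote expectation given $(c,B)$. Under it, $z_\tau$ is fixed and $c^2,\dots,c^M$ are i.i.d. with law $\gamma=\mathcal N(0,I_d)$. By the conditional Markov inequality, $\mathbb E'|X|\to0$ implies $|X|\to0$.

Completing the square in (3) gives

$$
m_\tau(z_\tau)=\frac{\sum_\mu L(c^\mu)\,c^\mu}{\sum_\mu L(c^\mu)},\qquad 
\log L(b)=\frac{|c-u|^2-|b-u|^2}{2r}+\frac{|b|^2-|c|^2}{2}. \tag{11}
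$$

The conditioning class has weight $L(c)=1$. Moreover,

$$
L\,d\gamma=A\,d\nu,\qquad \nu=\mathcal N(u,rI_d),\qquad A=r^{d/2}\exp\Big(\frac{|c-u|^2}{2r}-\frac{|c|^2}2\Big).
$$

So the other classes have expected total weight $N=(M-1)A$. By (9),

$$
\frac1d\log(MA)\to\phi:=\beta+\frac12\log r-w\frac r\rho J(\rho). \tag{12}
$$

*Conditional phase.* Here $\rho=r_s$ and $q=r/r_s<1$. By (5),

$$
\phi=\tfrac12\log q+wJ(r_s)(1-q)<0,
$$

because $wJ<\frac12$ and $\log q<q-1$. Hence $N\to0$. The denominator in (11) is at least $1$, so

$$
\frac{\mathbb E'|e_\tau|}{\sqrt d}\le\frac N{\sqrt d}\int|b-c|\,d\nu(b)\le N\Big(1+\frac{|u-c|}{\sqrt d}\Big)\to0 .
$$

*Guided phase.* Here $\rho=r>r_s$. By (5), both $\beta$ and $\phi$ are positive, possibly infinite, and hence $N\to\infty$.

We first check that $\varepsilon:=\nu(L>1)\to0$. Take $b=u+\sqrt r\,g$ with $g$ an independent standard Gaussian. By (9), (11) and the law of large numbers,

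$$
\frac1d\log L(b)\to\frac{G-1}2+\frac{rG-2r^{w+1}+r}2=r(1-r^w)-w(1+r)J(r).
$$

This limit is negative, since

$$
r(1-r^w)=2wr\int_{\sqrt r}^1a^{2w-1}da\le2w\sqrt r\int_{\sqrt r}^1a^{2w}da<w(1+r)J(r). \tag{13}
$$

Therefore $\mathbb E\varepsilon=\mathbb P(L(b)>1)\to0$.

Now let $f(b)=\big(1,(b-u)/\sqrt d\big)\in\mathbb R^{1+d}$. It satisfies $\int f\,d\nu=(1,0)$ and $\int|f|^2d\nu=1+r\le2$. The sum of independent vectors

$$
S=\frac1N\sum_{\mu\ge2}L(c^\mu)f(c^\mu)
$$

has $\mathbb E'S=(1,0)$. Split it according to whether $L(c^\mu)\le1$ or $L(c^\mu)>1$. The first part has total variance at most

$$
\frac{M-1}{N^2}\int_{L\le1}L^2|f|^2d\gamma\le\frac1N\int|f|^2d\nu\le\frac2N .
$$

The second part has expected norm at most $\int_{L>1}|f|\,d\nu\le\sqrt{2\varepsilon}$, by Cauchy–Schwarz. Centering each part, we obtain

$$
\mathbb E'|S-(1,0)|\le\sqrt{2/N}+2\sqrt{2\varepsilon}\to0 .
$$

The omitted term $f(c)/N$, for $\mu=1$, also tends to zero. By (11), $e_\tau/\sqrt d=(m_\tau(z_\tau)-u)/\sqrt d$ is the vector of the last $d$ coordinates of $S+f(c)/N$, divided by the first coordinate. Its norm therefore tends to zero.

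**Step 4: Integration in time.** The weight $L(b)$ is proportional to $e^{-\tau|b-z_\tau/\tau|^2/2}$, which decreases with the distance from $z_\tau/\tau$. The weighted average of the distances $|c^\mu-z_\tau/\tau|$ is thus at most their plain average (Chebyshev's sum inequality). It follows that

$$
|m_\tau(z_\tau)|\le\frac{2|z_\tau|}{\tau}+\frac1M\sum_\mu|c^\mu|,
$$

and (8) gives $\|e_\tau\|_4/\sqrt d\le K/\sqrt\tau$. This fourth-moment bound upgrades Step 3 to $\|e_\tau\|_2/\sqrt d\to0$. It is also integrable in $\tau$.

Finally, $\|y_{\tau_0}\|_2=\tau_0\sqrt{Td}\le\sqrt{d\tau_0}$. By (8), (10), Minkowski's inequality and dominated convergence,

$$
\frac1{\sqrt d}\Big\|\sup_\tau|y_\tau-z_\tau|\Big\|_2\le K\sqrt{\tau_0}+w\int_0^{1/\sigma^2}\frac{\|e_\tau\|_2}{\sqrt d}\,d\tau\longrightarrow0\qquad(d,T\to\infty). \tag{14}
$$

To read off the distortions, compare $x_0=\sigma^2y_{1/\sigma^2}$ with $\bar x_0=\sigma^2z_{1/\sigma^2}$, and let $D^2=\mathbb E[|x_0-\bar x_0|^2\mid\mathcal C]/d$. Given $\mathcal C$, the two means differ by at most $D\sqrt d$. Since centering is a contraction in $L^2$, the number $\sigma_w$ differs from its analogue for $\bar x_0$ by at most $D$. Now $D\to0$ by (14), $|c|^2/d\to1$, and the mean and variance of $\bar x_0$ are given by (7). This proves the following.

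**Result 1 (The Mean-Field Trajectory is Asymptotically Exact).** *Consider the mixture (2) with any $\sigma^2>0$, $w>0$ and $\beta\in[0,\infty]$. As $d,T\to\infty$, at arbitrary relative rates, the CFG process follows the two-phase process (6) in the sense of (14). With $r_s$ given by (5) and $\rho_0=\max\big(r_s,\frac{\sigma^2}{1+\sigma^2}\big)$,*

$$
\delta_\mu\to\sigma^2\,(1-\rho_0^{\,w}),\qquad 
\delta_{\sigma^2}\to-\frac{\sigma^2}{\rho_0}\int_{\rho_0}^1(1-a^{2w})\,da, \tag{15}
$$

*in probability over the centroids.*

#### 3.1.2 Sub-exponentially many classes

The switch between the two phases occurs at the speciation time $t_s=1/\tau_s-\sigma^2$. For small $\beta$, Eq. (5) reads $\beta=(w+\frac12)\tau_s+O(\tau_s^2)$, so $t_s\sim(w+\frac12)/\beta$ diverges as $\beta\to0$. At $\beta=0$ the guided phase is empty, $\rho_0=1$, and both limits in (15) are zero.

**Result 2 (No Distortions with Sub-exponentially Many Classes).** *If $\log M=o(d)$, then $\delta_\mu\to0$ and $\delta_{\sigma^2}\to0$, for every $w>0$ and $\sigma^2>0$.*

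#### 3.1.3 Exponentially many classes

If $\beta>0$, then $r_s<1$ and hence $\rho_0<1$. This holds whether the process reaches the conditional phase ($t_s>0$) or ends in the guided one ($t_s\le0$). Neither limit in (15) is then zero.

**Result 3 (Overshoot and Shrinkage with Exponentially Many Classes).** *If $\frac1d\log M\to\beta\in(0,\infty]$, then $\delta_\mu$ has a strictly positive limit and $\delta_{\sigma^2}$ has a strictly negative limit, for every $w>0$ and $\sigma^2>0$.*

### 3.2 Jointly Gaussian Classes, Arbitrary Dimension

Let the class and the data be jointly centered Gaussian, with positive definite covariance and $\Sigma_{xc}\ne0$. As in [1], assume that $\Sigma_{xx}$ commutes with $\Sigma_{x|c}=\Sigma_{xx}-\Sigma_{xc}\Sigma_{cc}^{-1}\Sigma_{cx}$. In a common orthonormal eigenbasis, with respective eigenvalues $R_i\ge S_i>0$, Eq. (1) splits into independent scalar equations.

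If $R_i=S_i$, the eigenvector lies in the kernel of $\Sigma_{cx}$. The two scores then agree in that direction, and guidance has no effect on it. Since $\Sigma_{xc}\neq0$, at least one direction has $R_i>S_i$.

In such a direction, divide space by $\sqrt{R_i-S_i}$ and time by $R_i-S_i$. The conditional and unconditional laws become $\mathcal N(c,\sigma^2)$ and $\mathcal N(0,\sigma^2+1)$, where $\sigma^2=S_i/(R_i-S_i)$ and $c$ is now the rescaled conditional mean. Eq. (4) then holds with $m_\tau(y)=ry$ exactly. Taking $\tau_s=\infty$ in (6), we have (10) with $e_\tau=0$, so $y$ converges to $z$ as $T\to\infty$. It remains to evaluate (7) at $\tau=1/\sigma^2$, where $\rho=S_i/R_i$.

**Result 4 (Continuous Classes are Distorted in Every Dimension).** *As $T\to\infty$, the CFG output converges in law to a Gaussian. In each direction with $\rho_i=S_i/R_i<1$, the conditional mean and variance are multiplied, respectively, by*

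$$
\lambda_i=\frac{1-\rho_i^{\,w+1}}{1-\rho_i}>1,\qquad \Lambda_i=\frac1{1-\rho_i}\int_{\rho_i}^1a^{2w}\,da<1 .
$$

These are the factors obtained in [1] by integrating the matrix equation.

## 4 Conclusions

We proved that CFG distorts a random Gaussian mixture in high dimension when the classes are exponentially many, and does not when they are sub-exponentially many. Convexity reduces the dynamics to a weighted average of independent centroids at a single time. Before speciation, the competing classes carry almost all the weight and act like a Gaussian prior. After it, the conditioning class carries almost all the weight and guidance switches off.

**Limitations & Future Work.** Our estimates are on the scale $\sqrt d$ at which the distortion estimators are defined. They do not imply convergence in total variation. Step 2 relies on the classes sharing a covariance and on the sign of $w$. It does not cover the negative-guidance schedules that [1] proposes separately, and a rigorous treatment of those for mixtures would be a natural next step.

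## Appendix A: Comparison with Ventura et al. (2026)

Nothing in this appendix is used in the proofs.

**The argument.** Appendices C and D of [1] compute the REM free energy by large deviations, derive an effective potential with three phases, and integrate the dynamics phase by phase. Three points there are assumed rather than proved:

- The random potential can be replaced by its average, although the trajectory depends on the disorder. Here Eq. (10) and Steps 3 and 4 justify the resulting dynamics.
- The condensed phase is never visited. Here the inequality (13) makes it unnecessary to introduce that phase.
- The trajectory stays in the conditional phase once it enters. Here this follows from the sign of $\phi$ for $r<r_s$.

**The formulas.** The quantity $\phi-\beta$ in (12) is the function $\zeta_t$ of [1], so Eq. (5) is their speciation condition in closed form. The limits (15) agree with the moments computed in their Appendices D.1 and D.2. A reader comparing with their Appendix D.4 should allow for three apparent misprints, none of which affects the dichotomy:

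- In the explicit formula for $\zeta_t$, the first bracket containing the exponent $1+w$ should be squared.
- The large-time behavior of $\zeta_t$ is $-(w+\frac12)/t$ rather than $-(1+w)/t$. Their estimate $t_s=O((1+w)/\beta)$ is unchanged.
- In the formula for $\delta_{\sigma^2}(t)$ with $t\le t_s$, the second term has an extra factor $(\sigma^2+t)/(\sigma^2+t_s)$. With that factor, the distortion would not vanish at $w=0$.
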